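\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\allowdisplaybreaks

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{\textit{Proof of #1}}\par\nopagebreak\smallskip}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Value at risk from one long GARCHX path:\\ a logarithmic bound on the gain and its exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

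\begin{abstract}
The $h$-period value at risk of a GARCH model with an exogenous variable (GARCHX) can be simulated from independent paths or from the overlapping windows of one long path. Nzouankeu Nana, Korn and Erlwein-Sayer credit the second method with a saving by the factor $h$. We study the saving at equal asymptotic accuracy, under their stationarity conditions, with volatility bounded below and a bounded innovation density. Suppose that the exogenous process has summable $\beta$-mixing coefficients and that the log-price is not trend-stationary, which is automatic for integrable returns. Then the upper limit of the saving as $h\to\infty$ is less than $3.35$ at the $99\%$ level, and at most $(\pi^2/16+o(1))\log(1/p)$ as the tail probability $p$ tends to zero. One model attains the constant $\pi^2/16$, which exceeds the Gaussian value $1/2$. Neither hypothesis can be dropped: without either of them the saving can be of order $h$ or more. The main tool is a dimension-free lower bound for the integrated noise stability of a half-space under an arbitrary product measure, with the optimal constant for half-spaces of small probability.
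\end{abstract}

\section{Introduction/Motivation}

\cite{NKE} study a large family of GARCH(1,1) models with an exogenous variable. Their first application of ergodicity is the calculation of the value at risk (VaR) over $h$ periods. Instead of $n$ independent paths of length $h$ they simulate one path, read off $n$ overlapping windows, and so divide the number of random draws by about $h$. Overlapping windows are dependent, however, and the two estimates are not equally accurate. This raises the question of how much one long path can save at equal accuracy. The family contains returns with infinite variance or infinite mean, and its exogenous process need only be ergodic, so a Gaussian calculation does not give the answer.

Other work on GARCHX models, such as \cite{HK}, \cite{FT} and \cite{DT}, concerns stationarity and parameter estimation. The drawbacks of overlapping returns are familiar in risk management. \cite{Sun} and \cite{DZ} examine them for the VaR, and \cite{ACJP} report bias and inflated variance for expected shortfall in a range of static and GARCH models. In extreme value theory, \cite{DN} give conditions under which sliding blocks are asymptotically at least as good as disjoint blocks. We need the opposite inequality, for all return distributions at once, and we know of no earlier result of this kind for the VaR.

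The closest mathematical work concerns noise stability. \cite{Peres} proved that weighted majorities are uniformly stable, and \cite{BOW} extended this to arbitrary product measures. \cite{KK} found the order of several Fourier quantities of half-spaces of small probability $p$ in the discrete cube. For such half-spaces, Peres's argument and Lemma 6 of \cite{Kane} show that the noise stability, integrated over the noise rate, is at least a constant times $p/\log(1/p)$. We therefore regard this order of magnitude as essentially known. Our contribution is the optimal constant $8/\pi^2$ over all product measures, a non-Gaussian law which attains it, and the transfer to GARCHX models. Within the mixing models considered here we also characterize those in which the factor $h$ is really gained.

Section 2 defines the model and the gain. Section 3 contains the inequality for independent summands, and Section 4 the results for GARCHX models. The example of Section 5 shows that the constant and the hypotheses are sharp. Applications and open points follow in Sections 6 and 7. All proofs are collected in the appendix.

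\section{Model}

For $t\in\Z$ let
\begin{equation}\label{model}
R_t=\sigma_t\varepsilon_t,\qquad
\sigma_t^\delta=g(\varepsilon_{t-1})+u(x_{t-1})+c(\varepsilon_{t-1})\sigma_{t-1}^\delta ,
\end{equation}
where $\delta>0$ and $g,u,c$ are non-negative continuous functions. We put $\mathcal F_t=\sigma(\varepsilon_s,x_s:s\le t)$.

\begin{assumption}\label{A}
\begin{enumerate}
\item $\{\varepsilon_t\}$ is i.i.d.\ with mean $0$ and variance $1$. The process $x=\{x_t\}$ is stationary, ergodic and independent of $\{\varepsilon_t\}$.
\item For some $\alpha\in(0,1]$ the moments $E|\varepsilon_0|^{\alpha\delta}$, $Eg(\varepsilon_0)^\alpha$, $Eu(x_0)^\alpha$ are finite and $Ec(\varepsilon_0)^\alpha<1$.
\item $g\ge\omega>0$, and $\varepsilon_0$ has a bounded density.
\end{enumerate}
\end{assumption}

The first two parts are the conditions of Proposition 3.1 of \cite{NKE}. They give the stationary ergodic solution
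\begin{equation}\label{series}
\sigma_t^\delta=\sum_{k\ge1}\big[g(\varepsilon_{t-k})+u(x_{t-k})\big]\prod_{j=1}^{k-1}c(\varepsilon_{t-j}),\qquad E\sigma_t^{\alpha\delta}<\infty ,
\end{equation}
which we use throughout. Let $\beta(k)$ be the total variation distance between the joint law of $\{x_s\}_{s\le0}$ and $\{x_s\}_{s\ge k}$ and the product of their laws. Some results also need the following condition.

\begin{assumption}\label{M}
$\sum_{k\ge1}\beta(k)<\infty$.
\end{assumption}

Fix a horizon $h$ and a tail probability $p\in(0,1)$. The $h$-period return $Y_t=R_{t+1}+\dots+R_{t+h}$ has a continuous distribution function $F$. Let $F(q)=p$ and $I_t=1\{Y_t\le q\}$.

\begin{definition}
The gain of the long path is
\[
G(h,p)=\frac{h\,p(1-p)}{s^2(h,p)}\in(0,\infty],\qquad s^2(h,p)=\lim_{n\to\infty}\frac1n\Var\Big(\sum_{t=1}^nI_t\Big).
\]
When the limit is not known to exist, $\overline G$ and $\underline G$ denote the upper and lower limit of $nhp(1-p)/\Var(\sum_{t\le n}I_t)$. The same definition applies to any stationary sequence of returns and any $q$ with $P(Y_0\le q)=p$.
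\end{definition}

The next statement justifies the name. Let $\hat q_n$ be the $\lceil np\rceil$-th smallest of $Y_1,\dots,Y_n$, so that $F(\hat q_n)$ is the true tail probability of the reported VaR.

\begin{proposition}\label{clt}
Under Assumptions \ref{A} and \ref{M}, $s^2(h,p)=\sum_{k\in\Z}\Cov(I_0,I_k)$ converges absolutely and $\sqrt n\,(F(\hat q_n)-p)\to\mathcal N(0,s^2(h,p))$ in distribution.
\end{proposition}

For $n$ independent paths, judged against the quantile which they estimate, the corresponding variance is $p(1-p)$ whatever their starting law. They cost $hn$ time steps, while the long path costs $n+O(1)$. Hence $G(h,p)$ is the ratio of the two budgets at equal asymptotic accuracy.

Our proofs compare the process with a restarted one. For $a\in\Z$ let $\sigma_{a,t}$, $t>a$, follow \eqref{model} from $\sigma_{a,a+1}^\delta=\omega$. Then $R_{a,t}=\sigma_{a,t}\varepsilon_t$ depends only on $(\varepsilon_s,x_s)$ with $a<s\le t$. Put
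\[
\Delta_{a,k}=\sum_{t>a+k}|\sigma_t-\sigma_{a,t}|\,(1+|\varepsilon_t|).
\]

\begin{lemma}\label{restart}
Under Assumption \ref{A} there are $C,M<\infty$ and $\rho\in(0,1)$, independent of $h$, such that the following holds for all $k\ge0$ and $y,y'\in\R$.
\begin{enumerate}
\item[(a)] $\Delta_{a,0}<\infty$ a.s.\ and $P(\Delta_{a,k}>\rho^k)\le C\rho^k$.
\item[(b)] Given $x$ and $\{\varepsilon_s\}_{s<t+h}$, the variable $Y_t$ has a density bounded by $M$. Hence, for every random variable $\tilde Y$ and $\eta>0$,
\[
P\big(1\{Y_t\le y\}\ne1\{\tilde Y\le y\}\big)\le2M\eta+P(|Y_t-\tilde Y|>\eta).
\]
\item[(c)] The indicators $I=1\{Y_0\le y\}$ and $I'=1\{Y_{h+k}\le y'\}$ satisfy $E|\Cov(I,I'\mid x)|\le C\rho^k$ and $|\Cov(I,I')|\le Cr_k$, where $r_k=\beta(\lfloor k/2\rfloor+1)+\rho^{\lfloor k/2\rfloor}$.
\end{enumerate}
\end{lemma}

\section{Noise Stability and Independent Returns}

When returns are i.i.d., moving a window replaces some of its summands by independent copies. We study this operation first, without assuming identical laws.

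Let $X_1,\dots,X_h$ be independent real random variables, $A=\{X_1+\dots+X_h\le q\}$ and $p=P(A)\in(0,1)$. For $J\subset[h]=\{1,\dots,h\}$, a superscript $J$ means that the $X_i$ with $i\in J$ are replaced by independent copies. Let the random set $J_s$ contain each index independently with probability $s$, and put
\[
\St(s)=P(A\cap A^{J_s}).
\]
Throughout, $L=\log(1/p)$, the number $B>1$ solves $B-1-\log B=L$, and
\[
\kappa_1(p)=\frac{2(1-p)}{eL},\qquad \kappa_2(p)=\frac{8}{\pi^2B},\qquad \kappa=\max(\kappa_1,\kappa_2).
\]
Since $B\sim L$ and $8/\pi^2>2/e$, we have $\kappa(p)\sim8/(\pi^2L)$ as $p\to0$. For $p\le1/2$ we have $\kappa_1(p)>p$, because $pL/(1-p)\le\log2<2/e$.

\begin{proposition}\label{half}
\begin{enumerate}
\item For all $h$, all laws of the $X_i$ and all $s\in[0,1]$,
\[
\St(s)\ge\frac2e\,p^{1+s}\qquad\text{and}\qquad\int_0^1\St(s)\,ds\ge p\,\kappa(p).
\]
\item The infimum of $\int_0^1\St(s)\,ds$ over all $h$, laws and thresholds with $P(A)=p$ equals
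\[
\Big(\frac{8}{\pi^2}+o(1)\Big)\frac{p}{\log(1/p)}\qquad(p\to0).
\]
This remains true if the summands are required to be identically distributed.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{iid}
For i.i.d.\ returns with an arbitrary law, every $h\ge1$ and $p\le1/2$,
\[
G(h,p)\le\frac{1-p}{2(\kappa_1(p)-p)}\qquad\text{and}\qquad s^2(h,p)\ge2hp\,(\kappa(p)-p)-p .
\]
In particular $G(h,0.05)<2.6$ and $G(h,0.01)<3.35$ at every horizon.
\end{proposition}

Two lemmas lead to Proposition \ref{half}. Put $Z_K=P(A\mid X_i,\,i\in K)/p$ and $H(K)=EZ_K\log Z_K$, so that $H(\emptyset)=0$ and $H([h])=L$. We use the probability measures
\[
\mu_1(d\theta)=\frac{d\theta}{\pi(1+\theta^2)},\qquad\mu_2(d\theta)=\frac{2\,d\theta}{\pi(1+\theta^2)^2}
\]
on $\R$, and write $\zeta=(1+i\theta)/2$, with $0^\zeta=0$. The idea is that stability is a quadratic form in $Z_K^\zeta$ integrated against $\mu_1$, while entropy controls a quadratic form in $Z_K^\zeta$ integrated against $\mu_2$. The constant $8/\pi^2$ is the squared Hellinger affinity of these two measures.

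\begin{lemma}\label{tools}
\begin{enumerate}
\item[(a)] $P(A\cap A^J)$ is non-increasing in $J$. For $J\subset K$ it equals $p\,E\min(Z_K,Z_K^J)$.
\item[(b)] For $a,b\ge0$ we have $\int a^\zeta\,\overline{b^\zeta}\,d\mu_1=\min(a,b)$. For $a\ge0$ and $b>0$,
\[
\int|a^\zeta-b^\zeta|^2\,d\mu_2\le a\log(a/b)-a+b,
\]
with equality if $a\le b$.
\item[(c)] There are $l_1,\dots,l_h\ge0$ with sum $L$ such that $H(J)\le\sum_{i\in J}l_i$ for all $J$.
\end{enumerate}
\end{lemma}

The cases of equality lead to the measure
\[
\nu(dw)=\Big(\int_0^\infty\frac{1}{\sqrt{2\pi v}}\,e^{-(w-v/2)^2/(2v)}\,v^{-3/2}\,dv\Big)dw,\qquad w>0,
\]
which is the positive half of a normal inverse Gaussian L\'evy measure. For $N\ge2$ let $\nu_N$ be its restriction to $[1/N,N]$.

\begin{lemma}\label{extremal}
There are numbers $a_N\to8/\pi^2$ with the following property. Fix $N$ and let $\{W_s\}$ be the compound Poisson process with L\'evy measure $\nu_N$. For every small $p$ there are an integer $T$ and a continuity point $y_p$ of the law of $W_T$ such that $P(W_T\le y_p)=p$ and
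\[
\frac1T\int_0^T\varpi(s)\,ds=(a_N+o(1))\frac pL\quad(p\to0),\qquad
\varpi(s):=P(W_T\le y_p,\ W_{T+s}-W_s\le y_p).
\]
\end{lemma}

\section{Asymptotic Theory of the Gain}

We return to \eqref{model} and let the horizon grow. One degenerate situation has to be separated from the others.

\begin{definition}
The log-price is trend-stationary if $R_t=m+\xi_t-\xi_{t-1}$ a.s., where $m$ is a constant and $\xi_t$ is a fixed real measurable function of $\{(\varepsilon_{t+s},x_{t+s})\}_{s\in\Z}$.
\end{definition}

The following dichotomy is our main result. It does not require the returns to have a mean or to lie in a domain of attraction.

\begin{proposition}\label{main}
Let Assumptions \ref{A} and \ref{M} hold.
\begin{enumerate}
\item If the log-price is not trend-stationary, then for every $p\le1/2$
\[
\limsup_{h\to\infty}G(h,p)\le\Gamma(p):=\frac{1-p}{2(\kappa(p)-p)} .
\]
Here $\Gamma(0.05)<2.6$, $\Gamma(0.01)<3.35$, and $\Gamma(p)\sim\dfrac{\pi^2}{16}\log\dfrac1p$ as $p\to0$.
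\item If the log-price is trend-stationary, then $E|R_0|=\infty$, and there is $C<\infty$ such that $G(h,p)\ge p(1-p)h/C$ for all $h$ and $p$.
\end{enumerate}
\end{proposition}

Part 1 rests on two lemmas. The second is a version for our model of the dichotomy of \cite{Bradley} for strongly mixing sequences. We prove it directly, since the returns themselves are not assumed to mix. Let $Q_h(b)=\sup_yP(y\le R_1+\dots+R_h\le y+b)$.

\begin{lemma}\label{couple}
Let Assumptions \ref{A} and \ref{M} hold. For every $N$ and $\eta>0$ there is $b<\infty$ with the following property. If $X_1,\dots,X_N$ are the sums of the returns over $N$ consecutive blocks of arbitrary lengths, they can be coupled with independent $X_1^*,\dots,X_N^*$ with the same marginal laws so that $P(\sum_i|X_i-X_i^*|>b)\le\eta$.
\end{lemma}

\begin{lemma}\label{spread}
Let Assumptions \ref{A} and \ref{M} hold. If the log-price is not trend-stationary, then $Q_h(b)\to0$ as $h\to\infty$, for every $b$.
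\end{lemma}

With finite variance the bound improves and mixing is not needed. Let $z$ be the standard normal $p$-quantile and
\[
G_{\rm B}(p)=\frac{p(1-p)}{v_{\rm B}(p)},\qquad v_{\rm B}(p)=\frac1\pi\int_0^1\sqrt{\frac{1-r}{1+r}}\;e^{-z^2/(1+r)}\,dr .
\]

\begin{proposition}\label{gauss}
Under Assumption \ref{A} and $ER_0^2<\infty$ we have $\limsup_{h\to\infty}\overline G(h,p)\le G_{\rm B}(p)$. If Assumption \ref{M} holds too, then $G(h,p)\to G_{\rm B}(p)$.
\end{proposition}

\begin{remark}
The second assertion is the expected Brownian limit. Numerical integration gives $G_{\rm B}(0.01)\approx2.47$, and Laplace's method gives $G_{\rm B}(p)\sim\frac12\log(1/p)$. This is smaller than $\Gamma(p)$, since $\pi^2/16\approx0.617$.
\end{remark}

\section{Example}

One volatility equation, driven by three different exogenous processes, shows how far Proposition \ref{main} can go. Let $\varepsilon_t$ be uniform on $[-\sqrt3,\sqrt3]$ and
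\begin{equation}\label{ex}
R_t=\sigma_t\varepsilon_t,\qquad\sigma_t=1+|x_{t-1}|+\tfrac12|\varepsilon_{t-1}-2|\,\sigma_{t-1}.
\end{equation}
This belongs to the family of \cite{Hentschel}, which is the example treated by \cite{NKE}. Here $c(\varepsilon_0)=1-\varepsilon_0/2$ is non-constant with mean one, so $Ec(\varepsilon_0)^\alpha<1$ for all $\alpha\in(0,1)$. Assumption \ref{A} thus holds for every stationary ergodic $x$, independent of the innovations, with $E|x_0|^{1/2}<\infty$. For $x_t\ge0$ the equation can be rearranged to
\begin{equation}\label{telescope}
R_t=2(1+x_t)+2(\sigma_t-\sigma_{t+1}),\qquad
Y_t=2h+2\sum_{s=t+1}^{t+h}x_s+2(\sigma_{t+1}-\sigma_{t+h+1}).
\end{equation}
The cancellation comes from $2=\varepsilon_0+2c(\varepsilon_0)$, the classical degenerate case of a perpetuity \citep{Vervaat}.

\begin{proposition}\label{sharp}
In model \eqref{ex} each of the following occurs, with Assumption \ref{A} satisfied.
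\begin{enumerate}
\item For a suitable i.i.d.\ exogenous process the log-price is not trend-stationary and
\[
\limsup_{h\to\infty}G(h,p)=\Big(\frac{\pi^2}{16}+o(1)\Big)\log\frac1p\qquad(p\to0).
\]
\item For $x_t=1+\eta_t-\eta_{t-1}$, with $\eta_t$ i.i.d.\ uniform on $[0,1]$, the log-price is trend-stationary. Hence $G(h,p)\ge p(1-p)h/C$ for all $h$ and $p$.
\item For a suitable bounded ergodic exogenous process, which is not mixing, the log-price is not trend-stationary and $\underline G(h,p)\ge p(1-p)\,h^{26/25}/C$ for all $h$ and $p$.
\end{enumerate}
\end{proposition}

The law in part 1 is built in the manner of Doeblin's universal laws \citep[see][Section XVII.9]{Feller}. The process in part 3 is a function of the dyadic odometer. We have not optimized the exponent $26/25$.

\section{Applications}

\subsection{Simulation of the value at risk}

The numerical study of \cite{NKE} uses Gaussian innovations and
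\[
\sigma_t^2=0.04+0.02|x_{t-1}|+\big(0.8+(0.1+0.06\cdot1\{\varepsilon_{t-1}<0\})\varepsilon_{t-1}^2\big)\sigma_{t-1}^2 ,
\]
where $x$ is an AR(1) process with coefficient $0.8$ and Cauchy noise. This process is geometrically $\beta$-mixing, by the drift function $1+|x|^{1/2}$. Since $Ec(\varepsilon_0)=0.93$, Assumption \ref{A} holds with $\alpha=1/2$. The returns have infinite variance but are integrable, so part 1 of Proposition \ref{main} applies. At the $99\%$ level the gain is below $3.35$ for all sufficiently long horizons. The $t$-test in that study compares the means of the two estimators and therefore does not reveal a difference in accuracy.

\subsection{Historical simulation}

Suppose that a ten-day VaR at level $99\%$ is read from $n$ overlapping windows of i.i.d.\ daily returns with a continuous law. The proof of Proposition \ref{clt} applies, since distant windows are independent. By Proposition \ref{iid}, the asymptotic standard deviation of the true tail probability is at least $(0.099/(3.35\,n))^{1/2}$. Reducing it to $0.001$ takes more than $29\,000$ days, whatever the law of the returns.

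\section{Conclusion and Outlook}

Under Assumptions \ref{A} and \ref{M}, one long path gains a factor of order at least $h$ exactly when the log-price is trend-stationary, and this forces non-integrable returns. In all other cases the gain at long horizons is at most $(\pi^2/16+o(1))\log(1/p)$, with the best possible constant. Ergodicity alone gives no such bound unless the variance is finite.

Two points remain open. For fixed $p$ we have not found the optimal bound; at $p=0.01$ it lies between $G_{\rm B}(0.01)\approx2.47$ and $3.35$. Moreover, our upper bounds at a finite horizon cover only i.i.d.\ returns. With volatility feedback they are limit statements for a fixed model.

\section{Appendix}

The letter $C$ denotes constants which may change from line to line. They do not depend on $h$ unless this is indicated. The sequence $\{(\varepsilon_t,x_t)\}$ is ergodic and has the same coefficients $\beta(k)$, $k\ge1$, as $x$.

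\pf{Lemma \ref{restart}}
(a) For $t>a$,
\[
D_t:=\sigma_t^\delta-\sigma_{a,t}^\delta=(\sigma_{a+1}^\delta-\omega)\prod_{a<s<t}c(\varepsilon_s)\ge0 ,
\]
so $ED_t^\alpha$ decays geometrically in $t-a$. Let $r=\alpha\min(1,\delta)$. If $\delta\ge1$, then $\sigma_t-\sigma_{a,t}\le D_t^{1/\delta}$ and $E(\sigma_t-\sigma_{a,t})^r\le(ED_t^\alpha)^{1/\delta}$. If $\delta<1$, then $\sigma_t-\sigma_{a,t}\le\delta^{-1}\sigma_t^{1-\delta}D_t$, and H\"older's inequality gives
\[
E(\sigma_t-\sigma_{a,t})^r\le\delta^{-r}(E\sigma_t^{\alpha\delta})^{1-\delta}(ED_t^\alpha)^\delta .
\]
Since $r\le1$ and $\varepsilon_t$ is independent of both volatilities, $E\Delta_{a,k}^r\le C\rho_0^k$ for some $\rho_0\in(0,1)$. Markov's inequality gives (a) with $\rho=\rho_0^{1/(1+r)}$.

(b) Conditionally, $Y_t$ is a constant plus $\sigma_{t+h}\varepsilon_{t+h}$, where $\sigma_{t+h}\ge\omega^{1/\delta}$ is known. The two indicators can differ only if $|Y_t-y|\le\eta$ or $|Y_t-\tilde Y|>\eta$.

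(c) Compute $I'$ from the returns restarted at $a=h$. By (a) and (b) it changes with probability at most $C\rho^k$, and it becomes independent of $I$ given $x$. For the second bound restart at $a=h+\lfloor k/2\rfloor$. Then $I'$ changes with probability at most $C\rho^{\lfloor k/2\rfloor}$, and its covariance with $I$ becomes at most $\beta(\lfloor k/2\rfloor+1)$ in absolute value. \done

\pf{Proposition \ref{clt}}
Absolute convergence follows from Lemma \ref{restart}(c). We use the following result of \citet[Section 18.6]{IL}. Consider a bounded functional of a stationary sequence with summable strong mixing coefficients. If the $L^1$ distances to its conditional expectations given the coordinates in $[-k,k]$ are summable in $k$, then its shifts satisfy the central limit theorem. By Lemma \ref{restart}(a) and (b), these distances are $O(\rho^k)$ for $I_0$. Hence $n^{-1/2}\sum_{t\le n}(I_t-p)\to\mathcal N(0,s^2)$. If $s^2=0$ this holds by Chebyshev's inequality.

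Let $p_n=p+y/\sqrt n$ and $I_t^{(n)}=1\{F(Y_t)\le p_n\}$. Then $F(\hat q_n)\le p_n$ if and only if $n^{-1/2}\sum_{t\le n}(I_t^{(n)}-p_n)\ge-y$. The autocovariances of $I_t^{(n)}-I_t$ are bounded by $|p_n-p|$ at every lag and by $Cr_k$ at lag $h+k$. By dominated convergence $n^{-1}\Var\sum_{t\le n}(I_t^{(n)}-I_t)\to0$, and the claim follows. \done

\pf{Lemma \ref{tools}}
(a) Monotonicity follows from $P(A\cap A^J)=E[P(A\mid X_i,\,i\notin J)^2]$ and Jensen's inequality. Let $S=\sum_{i\in K}X_i$ and let $F_K$ be the distribution function of $\sum_{i\notin K}X_i$. For $J\subset K$, the conditional probability of $A\cap A^J$ given $S$ and $S^J$ is
\[
F_K\big(q-\max(S,S^J)\big)=\min\big(F_K(q-S),F_K(q-S^J)\big)=p\min(Z_K,Z_K^J).
\]

(b) The cases with $ab=0$ are immediate. Otherwise $a^\zeta\overline{b^\zeta}=\sqrt{ab}\,e^{i\theta w}$ with $w=\frac12\log(a/b)$, and $\sqrt{ab}\,e^{-|w|}=\min(a,b)$. The characteristic functions of $\mu_1$ and $\mu_2$ are $e^{-|w|}$ and $(1+|w|)e^{-|w|}$. This gives the first identity, and also
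\[
\int|a^\zeta-b^\zeta|^2d\mu_2=|a-b|-\min(a,b)\,|\log(a/b)| .
\]
For $a\le b$ this is the asserted equality. For $a>b$ the asserted inequality is $2(a-b)\le(a+b)\log(a/b)$, the inequality between the logarithmic and the arithmetic mean.

(c) For $i\notin K$ we have
\begin{equation}\label{incr}
H(K\cup i)-H(K)=E\big[Z_{K\cup i}\log(Z_{K\cup i}/Z_K)\big]\ge0 .
\end{equation}
Here $Z_{K\cup i}=0$ a.s.\ on $\{Z_K=0\}$, and the integrand is then zero. If $K\subset K'$ and $i\notin K'$, independence shows that $(Z_{K\cup i},Z_K)$ is the conditional expectation of $(Z_{K'\cup i},Z_{K'})$ given $\{X_j\}_{j\in K\cup i}$. Since $a\log(a/b)$ is jointly convex, \eqref{incr} is non-decreasing in $K$. Take $l_i=H([i])-H([i-1])$ and add the elements of $J$ in increasing order. This is the usual proof of Shearer's inequality. \done

\pf{Lemma \ref{extremal}}
\emph{The constants.} Let $\psi(\theta)=\int|1-e^{-\zeta w}|^2\nu(dw)$, and define $\psi_N$ in the same way from $\nu_N$. We have
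\[
|1-e^{-\zeta w}|^2=2e^{-w/2}\big(\cosh(w/2)-\cos(\theta w/2)\big).
\]
The $\mathcal N(v/2,v)$ density is $e^{w/2-v/8}$ times the $\mathcal N(0,v)$ density. By symmetry, the integral of the last display against it over $w>0$ is $1-e^{-v(1+\theta^2)/8}$. Therefore
\[
\psi(\theta)=\int_0^\infty\big(1-e^{-v(1+\theta^2)/8}\big)v^{-3/2}dv=\sqrt{\pi(1+\theta^2)/2}.
\]
Moreover $\psi_N\uparrow\psi$ and $\psi_N(\theta)\ge\psi_N(0)\ge\psi_2(0)>0$. By monotone and dominated convergence,
\[
a_N:=\int\psi_N\,d\mu_2\int\frac{d\mu_1}{\psi_N}\ \longrightarrow\ \int\sqrt{1+\theta^2}\,d\mu_2\int\frac{d\mu_1}{\sqrt{1+\theta^2}}=\frac4\pi\cdot\frac2\pi .
\]

\emph{The lower tail.} Fix $N$. Let $\tilde\nu(dw)=e^{-w}\nu_N(dw)$, with mass $\lambda$, first moment $m_1$, second moment $m_2$ and Fourier transform $\chi$. Put $d=\int(1-e^{-w}-we^{-w})\nu_N(dw)$. By the equality case of Lemma \ref{tools}(b), $d=\int\psi_N\,d\mu_2$. We claim that, uniformly in $y\in\R$ as $T\to\infty$ through the reals,
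\begin{equation}\label{BR}
P(W_T\le m_1T+y)=\frac{e^{-dT+y}}{\sqrt{2\pi m_2T}}\Big(e^{-y^2/(2m_2T)}+o(1)\Big).
\end{equation}
This is an estimate of the type of \cite{BR}. Exponential tilting writes the left side as $e^{-dT+y}\tilde Ef(W_T-m_1T-y)$, where $f(w)=e^w1\{w\le0\}$ and $W$ has L\'evy measure $\tilde\nu$ under $\tilde E$. Remove the atom $e^{-\lambda T}$ at zero. The rest of the law has Fourier transform $e^{-\lambda T}(e^{T\chi}-1)$, which is bounded in modulus by $T|\chi|e^{-T(\lambda-|\chi|)}$. Since $\tilde\nu$ has a bounded density, $\chi\in L^2$, and $\sup|\chi|<\lambda$ outside any neighbourhood of zero. In Parseval's formula that region therefore contributes an exponentially small term, uniformly in $y$. Near zero, rescale the frequency by $\sqrt T$ and expand $\chi$ to second order. Dominated convergence and $\int f=1$ give \eqref{BR}.

\emph{The overlap probabilities.} Let $T$ be the largest integer with $P(W_T\le m_1T)\ge p$. By \eqref{BR}, $T\sim L/d$ and $p\asymp e^{-dT}/\sqrt T$. The only atom of $W_T$ is at zero. Its mass is $o(p)$, since $d$ is less than the mass of $\nu_N$. Hence we can choose $y_p=m_1T+y$ with $y$ bounded.

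By Lemma \ref{tools}(a), applied to the two summands $W_s$ and $W_T-W_s$,
\[
\varpi(s)=p\,E\min(Z_s,Z_s'),\qquad Z_s=P(W_T\le y_p\mid W_s)/p ,
\]
where a prime denotes an independent copy. Put $V_s=e^{(d+m_1)s-W_s}=e^{-W_s}/Ee^{-W_s}$. Formula \eqref{BR} at the times $T-s$ and $T$ shows that $Z_s\to V_s$ for fixed $s$, and that $Z_s\le CV_s$ for $s\le T/2$. The L\'evy--Khintchine formula gives $|EV_s^\zeta|^2=e^{-s\psi_N(\theta)}$. Thus, by Lemma \ref{tools}(b),
\[
E\min(V_s,V_s')=\int e^{-s\psi_N}d\mu_1\le e^{-s\psi_N(0)} .
\]
Dominated convergence yields $p^{-1}\int_0^{T/2}\varpi(s)\,ds\to\int\psi_N^{-1}d\mu_1$. Since $\varpi$ is non-increasing, the range $[T/2,T]$ adds at most $CTe^{-T\psi_N(0)/2}$. Dividing by $T\sim L/d$ completes the proof. \done

\pf{Proposition \ref{half}}
\emph{The pointwise bound.} Fix $J$. Represent the law of $Z_J$ as that of $\phi(U)$, with $U$ uniform on $(0,1)$ and $\phi$ non-increasing. Since $Z_J^J$ is an independent copy of $Z_J$, we have $E\min(Z_J,Z_J^J)=2E[U\phi(U)]$. The variational inequality for entropy gives, for $\lambda>0$,
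\[
H(J)\ge-\lambda E[U\phi(U)]-\log Ee^{-\lambda U}\ge-\lambda E[U\phi(U)]+\log\lambda .
\]
With $\lambda=e^{1+H(J)}$ and Lemma \ref{tools}(a) we obtain
\begin{equation}\label{gini}
P(A\cap A^J)\ge\frac2e\,p\,e^{-H(J)} .
\end{equation}
Lemma \ref{tools}(c) gives $EH(J_s)\le sL$. By Jensen's inequality $\St(s)\ge(2/e)p^{1+s}$, and the integral of this bound is $p\kappa_1(p)$.

\emph{The bound $p\kappa_2$.} Let $D(v)=EH(J_v)$. This is a polynomial with $D(0)=0$, $D(1)=L$ and
\[
vD'(v)=E\sum_{i\in J_v}\big(H(J_v)-H(J_v\setminus i)\big)\ge0 .
\]
Fix $v\in(0,1]$ and let $K$ be distributed as $J_v$. For $s\le v$ we realize $J_s$ by keeping each element of $K$ with probability $s/v$.

Given $K$ and $\theta$, let $V=Z_K^\zeta=\sum_{S\subset K}V_S$ be the orthogonal decomposition of \cite{Hoeffding}. Thus $V_S$ depends on $\{X_i\}_{i\in S}$ and has mean zero in each of these variables. The weights $w_S=E|V_S|^2$ add up to $EZ_K=1$, and $E[V\overline{V^J}]=\sum_{S\cap J=\emptyset}w_S$. Write $E_K$ for the average over $K$. Parts (a) and (b) of Lemma \ref{tools} give
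\[
\St(s)=p\int E_K\sum_Sw_S\Big(1-\frac sv\Big)^{|S|}d\mu_1,\qquad 0\le s\le v .
\]
We integrate over $s\in[0,v]$ and use Jensen's inequality:
\begin{equation}\label{resolvent}
\int_0^1\St(s)\,ds\ \ge\ pv\int E_K\sum_S\frac{w_S}{1+|S|}\,d\mu_1\ \ge\ pv\int\frac{d\mu_1}{1+\mathcal E(\theta)},
\end{equation}
where $\mathcal E(\theta)=E_K\sum_S|S|w_S$.

For $i\in K$, the sum $\sum_{S\ni i}w_S$ is the squared $L^2$ distance from $V$ to the functions which do not depend on $X_i$. It is therefore at most $E|Z_K^\zeta-Z_{K\setminus i}^\zeta|^2$. By Lemma \ref{tools}(b) and \eqref{incr}, the integral of this quantity against $\mu_2$ is at most $H(K)-H(K\setminus i)$. Hence $\int\mathcal E\,d\mu_2\le vD'(v)$. The Cauchy--Schwarz inequality gives
\[
\int\frac{d\mu_1}{1+\mathcal E}\ \int(1+\mathcal E)\,d\mu_2\ \ge\ \Big(\frac{\sqrt2}{\pi}\int_\R\frac{d\theta}{(1+\theta^2)^{3/2}}\Big)^2=\frac8{\pi^2}.
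\]
Together with \eqref{resolvent} this shows that
\[
\int_0^1\St(s)\,ds\ge\frac{8}{\pi^2}\cdot\frac{p}{1/v+D'(v)}\qquad\text{for every }v\in(0,1].
\]
Some $v\in[1/B,1]$ satisfies $1/v+D'(v)\le B$. Otherwise we would have $L\ge\int_{1/B}^1D'(v)\,dv>B-1-\log B=L$. This proves part 1.

\emph{Sharpness.} Suppose that the summands are i.i.d. Then $\varpi_j=P(A\cap A^J)$ depends only on $j=|J|$. If $s$ is uniform on $[0,1]$, then $|J_s|$ is uniform on $\{0,\dots,h\}$. Thus
\begin{equation}\label{uniform}
\int_0^1\St(s)\,ds=\frac1{h+1}\sum_{j=0}^h\varpi_j .
\end{equation}
Split $W_T$ of Lemma \ref{extremal} into $h$ increments of equal length, and take $q=y_p$. Then $\varpi_j=\varpi(jT/h)$, and \eqref{uniform} tends to $T^{-1}\int_0^T\varpi(s)\,ds$ as $h\to\infty$. Letting $p\to0$ and then $N\to\infty$ proves part 2. \done

\pf{Proposition \ref{iid}}
For $0\le j\le h$ we have $EI_0I_j=\varpi_j$, with $\varpi_0=p$ and $\varpi_h=p^2$. Hence
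\[
s^2(h,p)=2\sum_{j=0}^h(\varpi_j-p^2)-p(1-p).
\]
The second bound follows from \eqref{uniform} and Proposition \ref{half}.

Averaging Lemma \ref{tools}(c) over the sets of size $j$ gives $H(J)\le jL/h$. So $\varpi_j\ge(2/e)p^{1+j/h}$ by \eqref{gini}. Since $\varpi_h-p^2=0$, the number $s^2/(2h)$ is the trapezoidal sum on $[0,1]$ of the values $\varpi_j-p^2$. The function $s\mapsto(2/e)p^{1+s}-p^2$ is convex, so its trapezoidal sum is at least its integral $p(\kappa_1-p)$. This is the first bound. The numerical values follow from $\kappa_1(0.05)>0.2333$ and $\kappa_1(0.01)>0.1581$. \done

\pf{Lemma \ref{couple}}
Choose $k$ with $N\beta(k)\le\eta/3$. If $X_i$ belongs to the block $(a,a']$, put $\tilde X_i=\sum_{a+k<t\le a'}R_{a+k,t}$, an empty sum being zero. Then
\[
|X_i-\tilde X_i|\le|R_{a+1}|+\dots+|R_{a+k}|+\Delta_{a+k,0}.
\]
The right side is a.s.\ finite, and its law does not depend on the block.

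The $\tilde X_i$ are functions of stretches of $\{(\varepsilon_t,x_t)\}$ which are more than $k$ apart. Their joint law is thus within total variation distance $N\beta(k)$ of the product of the marginals. Take independent pairs $(X_i^*,\tilde X_i^*)$ distributed as $(X_i,\tilde X_i)$. We can couple them with the process so that $\tilde X_i^*=\tilde X_i$ for all $i$, except with probability $\eta/3$. Finally choose $b$ with $P(|X_i-\tilde X_i|>b/(2N))\le\eta/(3N)$ for all blocks. \done

\pf{Lemma \ref{spread}}
Write $S_h=R_1+\dots+R_h$, and suppose first that $\inf_hQ_h(b)\to1$ as $b\to\infty$. Then $\{S_h-m_h\}_h$ is tight, where $m_h$ is a median of $S_h$. By stationarity $|m_{h+k}-m_h-m_k|\le C$. Fekete's lemma, applied to $m_h+C$ and $m_h-C$, gives $|m_h-mh|\le C$ for some $m$. So the partial sums of $R_t-m$ are tight. A theorem of \cite{Schmidt} states that a real measurable function on an invertible ergodic probability-preserving system whose partial sums are tight is a measurable coboundary. The log-price would then be trend-stationary.

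Hence there is $\gamma>0$ such that for every $b$ some $\ell$ has $Q_\ell(b)\le1-\gamma$. Given $b_0$, $N$ and $\eta$, take $b_1$ from Lemma \ref{couple} for $N+1$ blocks, and choose $\ell$ for $b=b_0+2b_1$. For $h\ge N\ell$, split $S_h$ into $N$ blocks of length $\ell$ and a remainder.

The Kolmogorov--Rogozin inequality \citep{Rogozin} bounds the concentration function of an independent sum at $b$ by $C(\sum_i(1-Q^{(i)}(b)))^{-1/2}$. Here the $Q^{(i)}$ are the concentration functions of the summands and $C$ is absolute. It gives $Q_h(b_0)\le\eta+C(N\gamma)^{-1/2}$. Since $N$ and $\eta$ are arbitrary, the lemma follows. \done

\pf{Proposition \ref{main}}
\emph{Part 1.} By Lemma \ref{spread} there are $b_h\to\infty$ with $Q_h(2b_h)\to0$. Fix $N$ and put $\ell=\lfloor h/N\rfloor$. Let $\LL_k$ be the law of a sum of $k$ consecutive returns. For laws $\LL,\LL'$ define
\[
\Pi(y;\LL,\LL')=P(U+W\le y,\ U'+W\le y),
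\]
where $U,U'\sim\LL$ and $W\sim\LL'$ are independent. For a bounded number of blocks, the error in Lemma \ref{couple} can be made at most $b_h/8$ with probability $1-o(1)$, uniformly in the block lengths. Therefore, uniformly in $1\le j\le N$ and $(j-1)\ell<k\le j\ell$,
\begin{align*}
EI_0I_k&\ge\Pi\big(q-b_h/2;\ \LL_k,\ \LL_{j\ell-k}*\LL_{h-j\ell}\big)-o(1)\\
&\ge\Pi\big(q-b_h/2;\ \LL_k*\LL_{j\ell-k},\ \LL_{h-j\ell}\big)-o(1)\\
&\ge\Pi\big(q-b_h;\ \LL_\ell^{*j},\ \LL_\ell^{*(N-j)}\big)-o(1).
\end{align*}
The first line decouples the blocks $(0,k]$, $(k,j\ell]$, $(j\ell,h]$ and $(h,h+k]$. The second is the monotonicity in Lemma \ref{tools}(a). For the third, both $\LL_k*\LL_{j\ell-k}$ and $\LL_\ell^{*j}$ are coupled with $\LL_{j\ell}$, and $\LL_{h-j\ell}$ is coupled with $\LL_\ell^{*(N-j)}$. Fewer than $N$ returns are left over, and their sum is bounded in probability.

The last value of $\Pi$ is the number $\varpi_j$ for $N$ i.i.d.\ summands with law $\LL_\ell$ and threshold $q-b_h$. Let $p_h$ be the probability of this half-space. Lemma \ref{couple} gives $|p_h-p|\le Q_h(2b_h)+o(1)\to0$. By \eqref{uniform} and Proposition \ref{half},
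\[
\sum_{j=1}^N\varpi_j\ge Np_h\kappa(p_h)-p_h .
\]
The lags beyond $N\ell$ contribute $O(1)$ to $s^2(h,p)$, by Lemma \ref{restart}(c). Hence $s^2(h,p)\ge2\ell\sum_{j=1}^N(\varpi_j-p^2)-o(h)$. Since $\kappa$ is continuous,
\[
\liminf_{h\to\infty}\frac{s^2(h,p)}h\ge2p(\kappa(p)-p)-\frac{2p}N .
\]
Now let $N\to\infty$.

\emph{Part 2.} We may assume that the lower median of $\xi_0$ is zero. For a real sequence $\mathbf y=(y_1,y_2,\dots)$ put
\[
\Psi(\mathbf y)=\inf\Big\{b:\ \liminf_{n\to\infty}\tfrac1n\#\{j\le n:\ y_1+\dots+y_j-jm\le b\}\ge\tfrac12\Big\}.
\]
Since $R_{t+1}+\dots+R_{t+j}-jm=\xi_{t+j}-\xi_t$, the ergodic theorem gives $\xi_t=-\Psi(R_{t+1},R_{t+2},\dots)$ a.s. The same argument backwards in time shows that $\xi_t$ is a.s.\ equal to an $\mathcal F_t$-measurable variable.

The map $\Psi$ is $1$-Lipschitz for the $\ell^1$ distance. With $a=t-\lfloor d/2\rfloor$, the variable $\xi_t$ is therefore within $\Delta_{a,\lfloor d/2\rfloor}$ of $-\Psi(R_{a,t+1},R_{a,t+2},\dots)$, which depends only on $(\varepsilon_s,x_s)$, $s>a$. Let $W$ be any $\mathcal F_{t-d}$-measurable random vector. It follows that the law of $(W,\xi_t)$ is within Prokhorov distance $Cr_d$, for the maximum norm, of the product of the laws of $W$ and $\xi_t$.

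Let $0<k<h$ and $d=\min(k,h-k)$. Applying this three times shows that the law of $(\xi_0,\xi_k,\xi_h,\xi_{h+k})$ is within Prokhorov distance $Cr_d$ of the product of its marginals. By Strassen's coupling theorem, this vector is within $Cr_d$ of a vector with independent coordinates, except with probability $Cr_d$. Since $Y_0=mh+\xi_h-\xi_0$ and $Y_k=mh+\xi_{h+k}-\xi_k$, Lemma \ref{restart}(b) gives $|\Cov(I_0,I_k)|\le Cr_d$. Together with Lemma \ref{restart}(c) and $\sum_dr_d<\infty$, this shows that $s^2(h,p)\le C$ for all $h$ and $p$.

Suppose now that $E|R_0|<\infty$. Then $E[R_1\mid\mathcal F_0]=0$, and the ergodic theorem gives $m=0$. Let $\phi(y)=\sqrt{1+y^2}$. The increment $\phi(\xi_1)-\phi(\xi_0)$ is integrable. Its mean is zero by the ergodic theorem, because $(\phi(\xi_n)-\phi(\xi_0))/n\to0$ in probability. Also $E[\phi'(\xi_0)R_1]=0$. But strict convexity and $R_1\ne0$ give $\phi(\xi_1)-\phi(\xi_0)>\phi'(\xi_0)R_1$ a.s., a contradiction. \done

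\pf{Proposition \ref{gauss}}
Let $\gamma_k=E\Cov(I_0,I_k\mid x)$. By Lemma \ref{restart}(c), $\sum_{k\ge h}|\gamma_k|\le C$. The variance is at least the mean conditional variance, so
\[
\liminf_{n\to\infty}\frac1n\Var\Big(\sum_{t\le n}I_t\Big)\ge\sum_{k\in\Z}\gamma_k .
\]
Let $R'$ be built from the same $x$ and an independent copy of the innovations. Then $(R_t,R_t')$ is a stationary, ergodic, square integrable martingale difference sequence with $ER_0R_0'=0$. The partial sums of such a sequence obey the functional central limit theorem \citep[Theorem 18.3, applied to linear combinations]{Bill}.

This has two consequences. First, $E[E(I_0\mid x)^2]=P(Y_0\le q,\,Y_0'\le q)\to p^2$, so $E(I_0\mid x)\to p$ in $L^2$. Second, $EI_0I_{\lfloor sh\rfloor}\to\Phi_{1-s}(z,z)$ for $0<s<1$, where $\Phi_r$ is the standard bivariate normal distribution function with correlation $r$. By bounded convergence,
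\[
\frac1h\sum_{k\in\Z}\gamma_k\to2\int_0^1\big(\Phi_r(z,z)-p^2\big)dr=v_{\rm B}(p).
\]
The last equality follows by partial integration from $\partial_r\Phi_r(z,z)=e^{-z^2/(1+r)}/(2\pi\sqrt{1-r^2})$. Under Assumption \ref{M} we also have $\sum_{k\ge h}|\Cov(I_0,I_k)|\le C$, and the same computation gives $s^2(h,p)/h\to v_{\rm B}(p)$. \done

\pf{Proposition \ref{sharp}}
\emph{Part 1.} Let $\Lambda_1,\Lambda_2,\dots$ be a sequence in which each measure $T\nu_N$, with integers $T\ge1$ and $N\ge2$, occurs infinitely often. Let $\lambda_j$ be the mass of $\Lambda_j$ and $N_j$ its value of $N$. Choose integers $1=h_0<h_1<\dots$ with
\[
\lambda_j\sqrt{N_j/h_j}\le2^{-j},\qquad h_{j-1}\lambda_j/h_j\le2^{-j},\qquad h_j\ge j\,(N_ih_i)^2\quad(1\le i<j).
\]
The $x_t$ are i.i.d. With probability $\lambda_j/h_j$, the variable $x_t$ has type $j$ and equals $h_j$ times a draw from $\Lambda_j/\lambda_j$. With the remaining probability it is zero. By the first condition this defines a law with $Ex_0^{1/2}\le1$.

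Take $h=h_j$. By the second condition, the probability that a type above $j$ occurs within $2h$ steps tends to zero. By the third, the sum of the terms of type below $j$ in a window has standard deviation at most $h/\sqrt j$. The volatilities in \eqref{telescope} are bounded in probability. Along the indices with $\Lambda_j=T\nu_N$, the Poisson limit theorem for the terms of type $j$ therefore gives constants $m_j$ such that
\[
\Big(\frac{Y_0}{2h}-m_j,\ \frac{Y_{\lfloor sh\rfloor}}{2h}-m_j\Big)\to\big(W_T,\ W_{T+sT}-W_{sT}\big)
\]
in distribution, for $0\le s\le1$. The limit is non-degenerate, so the log-price is not trend-stationary, and the upper bound of Proposition \ref{main} applies.

Given $N$ and a small $p$, take $T$ and $y_p$ from Lemma \ref{extremal}. The events $\{Y_0\le q\}$ and $\{Y_0/(2h)-m_j\le y_p\}$ are nested, and the difference of their probabilities tends to zero. By bounded convergence and Lemma \ref{restart}(c), along the subsequence,
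\[
\frac{s^2(h,p)}h\to\frac2T\int_0^T\big(\varpi(s)-p^2\big)ds\le(2a_N+o(1))\frac pL .
\]
Hence $\liminf_{p\to0}L^{-1}\limsup_hG(h,p)\ge1/(2a_N)$, which tends to $\pi^2/16$.

\emph{Part 2.} The process $x$ is bounded and $1$-dependent. By \eqref{telescope}, $R_t=4+\xi_t-\xi_{t-1}$ with $\xi_t=2\eta_t-2\sigma_{t+1}$. Part 2 of Proposition \ref{main} applies.

\emph{Part 3.} Let $\tau$ be a uniformly distributed $2$-adic integer, so that its digits $\dig_j(\tau)$, $j\ge0$, are fair coin tosses. Put
\[
x_t=\sum_{j\ge0}2^{-2j/3}\dig_j(\tau+t)\in[0,3].
\]
This process is stationary and ergodic, since the map $\tau\mapsto\tau+1$ is measure preserving and ergodic. If $\tau\equiv\tau'$ modulo $2^k$, the corresponding paths satisfy $\sup_t|x_t-x_t'|\le3\cdot2^{-2k/3}$. In particular $x_{2^k}\to x_0$, so $x$ is not mixing. We split $\Var(\sum_{t\le n}I_t)$ by conditioning on $\tau$.

\emph{The conditional mean.} Write $E(I_t\mid\tau)=f(\tau+t)$, and let $\sigma_t^0$ be the solution of \eqref{ex} with $x\equiv0$. If $\tau\equiv\tau'$ modulo $2^k$ and the innovations are the same, then \eqref{series} gives
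\[
|Y_0-Y_0'|\le2^{-2k/3}\Sigma,\qquad\Sigma=6(\sigma_1^0+\dots+\sigma_h^0).
\]
The variable $\Sigma$ depends only on $\{\varepsilon_s\}_{s<h}$, and $E\Sigma^{0.9}<\infty$. The conditional density bound of Lemma \ref{restart}(b) yields
\[
|f(\tau)-f(\tau')|\le E\min\big(1,\,2M2^{-2k/3}\Sigma\big)\le C_h2^{-0.6k}.
\]
Let $f_k$ be the conditional expectation of $f$ given $\tau$ modulo $2^k$, so that $f_0=p$ and $f_k\to f$ uniformly. The difference $f_k-f_{k-1}$ is bounded by $C_h2^{-0.6k}$, and its sum over any $2^k$ consecutive times is zero. Therefore
\[
\Big|\sum_{t\le n}\big(f(\tau+t)-p\big)\Big|\le C_h\sum_{k\ge1}\min(n,2^k)\,2^{-0.6k}\le C_hn^{0.4}.
\]
The variance of the conditional mean is thus $o(n)$. It remains to bound $\sum_k|\gamma_k|$, where $\gamma_k=E\Cov(I_0,I_k\mid\tau)$.

\emph{A bound at all lags.} Let $V=2h+2(x_1+\dots+x_h)$, and choose $j_0$ with $h^{13/12}\le2^{j_0}<2h^{13/12}$. Condition on the digits of $\tau$ below $j_0$. Except with probability $h2^{-j_0}\le h^{-1/12}$, adding $1,\dots,h$ to $\tau$ changes no other digit. In that case condition also on all higher digits whose index is not of the form $j_0+3i$. Then $V$ is a constant plus
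\[
2h\,2^{-2j_0/3}\sum_{i\ge0}4^{-i}\dig_{j_0+3i}(\tau).
\]
Two values of the last series whose digits first differ at $i$ are at least $\frac23\,4^{-i}$ apart. So the series falls into a given interval of length $b$ with probability at most $C\sqrt b$. Uniformly in $q$ we obtain
\begin{equation}\label{cantor}
P\big(|V-q|\le h^{1/12}\big)\le h^{-1/12}+C\big(h^{1/12-1+13/18}\big)^{1/2}\le Ch^{-1/12}.
\end{equation}
By \eqref{telescope} and $E\sigma_0^{1/2}<\infty$ we have $P(|Y_0-V|>h^{1/12}/2)\le Ch^{-1/24}$. With \eqref{cantor} this shows that $Q_h(b)\to0$ for every $b$, so the log-price is not trend-stationary. It also shows that $I_0$ differs from $1\{V\le q\}$, a function of $\tau$, with probability at most $Ch^{-1/24}$. Hence $|\gamma_k|\le\gamma_0\le Ch^{-1/24}$ for all $k$.

\emph{A bound away from the lags $0$ and $h$.} For $k\ge h$, Lemma \ref{restart}(c) holds in the same way given $\tau$, so $|\gamma_k|\le C\rho^{k-h}$. Let $0<k<h$ and $d=\min(k,h-k)$. In \eqref{telescope} replace $\sigma_{t+1}$ by $\sigma_{t-d,t+1}$ for $t=0,k,h,h+k$. These four variables depend on disjoint sets of innovations, so they are independent given $\tau$. By Lemma \ref{restart}(a) and (b), the replacement changes $I_0$ or $I_k$ with probability at most $C\rho^d$. Hence $|\gamma_k|\le C\rho^d$.

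The two bounds together give $\sum_k|\gamma_k|\le Ch^{-1/24}\log(2h)\le Ch^{-1/25}$, with $C$ independent of $p$. Therefore $\underline G(h,p)\ge p(1-p)h^{26/25}/C$. \done

\end{document}
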